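# The Radius–Budget Threshold of Asymmetric k-Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many centers does an efficient algorithm for asymmetric $k$-center need if it may use $r$ times the optimal radius? For $r=1$ the answer is about $k\ln n$, the Set Cover threshold. We answer the question for integers $r\ge2$. Let $L=\ln^{(r)}n$ be the $r$-fold iterated logarithm, and suppose that $L$ exceeds a certain absolute constant. We give a polynomial-time algorithm that uses at most $(L-\ln L+6)k$ centers, and we prove that $(L-C\ln L)k$ centers cannot be guaranteed unless $P=NP$, where $C$ is another absolute constant. The factor $r$ may be any efficiently computable function of $n$ in this range.

In particular, asymmetric $k$-center is NP-hard to approximate within $\log^*n-O(1)$. This bound previously required the assumption $NP\not\subseteq DTIME(n^{\log\log n})$. Under the Exponential Time Hypothesis, we show that it also holds against algorithms running in time $2^{n^{1-\gamma}}$, for every fixed $\gamma>0$.

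## 1 Introduction

A city with many one-way streets wants an ambulance to be able to reach every address within five minutes. Suppose that $k$ well-placed stations would do, but that the planners cannot find them. They can build more stations, accept ten or fifteen minutes, or do some of both. This paper determines the rate at which an efficient algorithm can exchange one concession for the other.

**Definition 1 (Bicriteria Asymmetric $k$-Center).** *The input is an integer $k$ and a set $V$ of $n$ vertices, with distances $d_{uv}\in[0,\infty]$ that satisfy $d_{vv}=0$ and the directed triangle inequality. The radius of $S\subseteq V$ is $\max_v\min_{u\in S}d_{uv}$, and $R_{\mathsf{OPT}}$ is the least radius attainable with $k$ vertices. An* $(r,b)$-approximation *returns at most $bk$ vertices with radius at most $rR_{\mathsf{OPT}}$.*

With symmetric distances there is a $(2,1)$-approximation [14], so doubling the radius removes any need for extra centers. Without symmetry, Panigrahy and Vishwanathan [21] obtained an $(O(\log^*n),1)$-approximation, and Archer [2] improved the factor to $O(\log^*k)$. Chuzhoy et al. [3] showed that the factor $\log^*n-O(1)$ is unattainable unless $NP\subseteq DTIME(n^{\log\log n})$. Their argument tolerates a constant-factor increase in the number of centers. Under $P\ne NP$ alone, it excludes every constant factor.

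**Trading Radius for Centers.** The algorithm of [21] covers the vertices greedily, then covers the chosen centers, and so on. Each round adds $R_{\mathsf{OPT}}$ to the radius and takes one more logarithm of the factor $b$. Gørtz and Wirth [13] extended this tradeoff to the *weighted* problem, in which a budget limits the total weight of the centers. They also applied it to the *$p$-neighbor* problem, in which every non-center needs $p$ centers nearby.

The first round of this process is optimal up to lower-order terms, by the Set Cover threshold of Feige [11]. That threshold became an NP-hardness result through the work of Moshkovitz [19] and of Dinur and Steurer [10]. The number of rounds needed to reach a constant $b$ is governed by [3]. We know of no earlier tight bound between these two extremes, even for $r=2$.

### Results and Organization

We show that every round is optimal to first order, unless $P=NP$. We also show that the greedy bound can be improved in its second-order term, and we determine the order of that term. Table 1 summarizes the results.

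**Table 1.** Bounds for $(r,b)$-approximation. Here $r\ge2$ and $L=\ln^{(r)}n\ge C$, where $C$ is an absolute constant. †Against polynomial time, if $NP\not\subseteq DTIME(n^{\log\log n})$. ‡Against time $2^{n^{1-\gamma}}$, under the Exponential Time Hypothesis (ETH).

| Quantity | Earlier | Here |
|---|---|---|
| Attainable $b$ | $L+O(1)$ [21] | $L-\ln L+6$ |
| Unattainable $b$, if $P\ne NP$ | no tight bound | $L-C\ln L$ |
| Unattainable $r$ for $b=1$, if $P\ne NP$ | any constant [3] | $\log^*n-O(1)$ |
| The same, under stronger assumptions | $\log^*n-O(1)$ † [3] | $\log^*n-O(1)$ ‡ |

Section 2 fixes notation, and Section 3 reviews the known tools. The algorithm is in Section 4 (Theorem 1). Section 5 constructs two kinds of sparse covering instance. In Section 6 we stack them to prove NP-hardness (Theorem 2) and the ETH bound (Theorem 3), and we draw consequences for the weighted and $p$-neighbor problems.

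## 2 Definitions

We write $\log$ for the base-2 logarithm, $f^{(i)}$ for the $i$-fold iterate of $f$, and $\log^*n$ for the least $i$ with $\log^{(i)}n\le1$. Constants hidden in $O(\cdot)$ are absolute. The factor $r$ is always an integer.

As usual, our algorithms try each distance as a guess for $R_{\mathsf{OPT}}$ and keep the smallest guess that succeeds. They work in the digraph that has an arc $(u,v)$ whenever $d_{uv}$ is at most the guess. Conversely, a digraph defines an instance through its shortest-path distances.

**Definition 2 (Covers).** *In a digraph, $\Gamma_i^+(v)$ is the set of vertices reachable from $v$ in at most $i$ steps, and $\Gamma_i^-(v)$ is the set of vertices that reach $v$ in at most $i$ steps. Both contain $v$. We omit the subscript $1$ and extend the notation to sets by taking unions. A set $S$* $i$-covers *$A$ if $A\subseteq\Gamma_i^+(S)$.*

**Definition 3 (Hypergraphs).** *A hypergraph $H$ may have repeated edges, and we count edges with multiplicity. We write $\tau(H)$ for the least size of a vertex set that meets every edge. A vertex set is* independent *if it contains no edge, and $\alpha(H)$ is the largest size of an independent set.*

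**Definition 4 (Constraint Systems).** *A* $Q$-system *has disjoint sets of variables $X_1,\dots,X_Q$, with alphabets $\Sigma_1,\dots,\Sigma_Q$, and a multiset of constraints. Each constraint involves one variable from each part and lists the label tuples that it accepts. The* degree *of a variable is the number of constraints that involve it, and we discard variables of degree zero. A* projection game *is a $2$-system in which each constraint accepts the pairs $(a,\pi(a))$, for some possibly partial map $\pi:\Sigma_1\to\Sigma_2$.*

Throughout, $\varphi$ is a 3SAT formula of sufficiently large size $m$. A system constructed from $\varphi$ has *error* $\varepsilon$ if two conditions hold. If $\varphi$ is satisfiable, some labeling satisfies every constraint. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of the constraints.

## 3 Review of Known Tools

### Recursive Covering

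The following lemma restates the analysis in [21] and [13] with an explicit additive constant.

**Lemma 1 (Recursive Greedy Cover).** *Suppose that a digraph with positive vertex weights has a 1-cover of weight at most $W$. If $i\ge1$ and $\ln^{(i)}n\ge1$, then an $i$-cover of weight at most $(\ln^{(i)}n+2)W$ can be found in polynomial time.*

*Proof.* For $i=1$, use greedy weighted Set Cover [4]. Now let $A$ have weight at most $uW$, where $u\ge1$. To 1-cover $A$, repeatedly choose the vertex with the least weight per unit of newly covered weight in $A$. When weight $y$ remains uncovered, this price is at most $W/y$ by averaging. It is also at most $1$, since a vertex covers itself. The total cost is therefore at most
$$\int_0^{uW}\min\{1,W/y\}\,dy=(1+\ln u)W .$$
The lemma follows by induction, because $1+\ln(\ell+2)\le\ln\ell+2$ for $\ell\ge2$. □

### Low-Error PCPs

We use two published PCP theorems. In both, $\varepsilon\le1/2$ is a parameter of the reduction and may depend on $m$.

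**Fact 1 (Moshkovitz and Raz [20]).** *From $\varphi$ one can construct a projection game with error $\varepsilon$ and at most $m^{1+o(1)}\varepsilon^{-O(1)}$ constraints, in which $|\Sigma_1|\le\exp(\varepsilon^{-O(1)})$ and $|\Sigma_2|\le\varepsilon^{-O(1)}$. The time is polynomial in these bounds.*

**Fact 2 (Dinur, Fischer, Kindler, Raz and Safra [6]; see also [9]).** *There is a constant $Q$ such that, for $\varepsilon\ge2^{-\sqrt{\log m}}$, one can construct from $\varphi$ in time $m^{O(1)}$ a $Q$-system with error $\varepsilon$ and alphabets of size $\varepsilon^{-O(1)}$.*

Fact 2 is usually stated without a partition of the variables. To obtain one, add dummy variables so that each constraint has exactly $Q$ distinct variables. Then use conditional expectations to color the variables so that at least a $Q^{-Q}$ fraction of the constraints have their $i$th variable colored $i$, for every $i$. Keeping only these constraints multiplies the error by at most the constant $Q^Q$.

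### Expanders and Degree Reduction

There is a constant $D_0$ such that, on any number of vertices, one can construct in polynomial time a $D_0$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $1/2$ (see [15]). We call this graph *the expander*. If a vertex set has density at most $1-\eta$, then the fraction of $\ell$-vertex walks that stay inside it is at most
$$(1-\eta/2)^{\ell-1} \tag{1}$$
by the bound in [1].

**Definition 5 (Sampler).** *An $(\varepsilon,\delta)$-sampler of rate $\rho$ and length $D$ on a set $Z$ is a list of $\rho|Z|$ sequences from $Z^D$, in which each element occurs exactly $\rho D$ times in total. For every $T\subseteq Z$, at most a $\delta$ fraction of the sequences may have more than $(|T|/|Z|+\varepsilon)D$ entries in $T$.*

The expander gives two standard samplers, whose rates and lengths do not depend on $Z$.

- The *neighborhood sampler* has $\rho=1$ and $D=(\varepsilon\delta)^{-O(1)}$. It consists of the neighbor lists in the $j$th power of the expander, where $j$ is least with $4^{-j}\le\varepsilon^2\delta$. Chebyshev's inequality gives the sampling property.
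- The *walk sampler* has $D=O(\varepsilon^{-2}\log(2/\delta))$ and $\rho=D_0^{D-1}$. It consists of all $D$-vertex walks [12].

The next lemma is a form of the degree reduction in [20, 8].

**Lemma 2 (Splitting a Part).** *Using $(\varepsilon,\delta)$-samplers of rate $\rho$ and length $D$, a $Q$-system can be transformed so that every variable in its $i$th part has degree $D$. The number of constraints and all other degrees are multiplied by $\rho D$. The alphabets and accepted relations are unchanged, and the error grows by at most $\varepsilon+\delta|\Sigma_i|$.*

*Proof.* For $x\in X_i$, take a sampler on the set $Z_x$ of constraints involving $x$. Replace $x$ by one new variable for each sequence. Give the new variable one copy of a constraint for each entry of its sequence. A satisfying labeling carries over to the new system.

Now fix labels on the other parts. Let $T_{x,a}\subseteq Z_x$ be the set of constraints that are satisfied when $x$ has label $a$. By a union bound over $a$, all but a $\delta|\Sigma_i|$ fraction of the copies of $x$ satisfy at most a $\max_a|T_{x,a}|/|Z_x|+\varepsilon$ fraction of their constraints, whatever their labels. Average this bound over $x$ with weights $|Z_x|$. The lemma follows, since $\sum_x\max_a|T_{x,a}|$ constraints of the original system can be satisfied simultaneously. □

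## 4 Improving on Recursive Greedy

We replace the last two greedy rounds by a single procedure. As in Archer's work [2], progress is measured by the amount of a fractional cover that remains uncovered. The saving comes from separating two kinds of vertex. If much fractional mass lies within two steps of a vertex, a small sample is likely to 2-cover it. If little mass lies there, a single center covers a substantial part of its in-neighborhood.

**Lemma 3 (Two Rounds at Once).** *Suppose that $V$ has a 1-cover of size at most $k$. Let $t$ and $M$ be positive integers, and let $A\subseteq V$ have size at most $ke^M$. In time polynomial in $n$, $t$ and $M$, we can find a 2-cover of $A$ of size at most*
$$\Big(t+1+\frac Mt\,e^{-t}\Big)k .$$

*Proof.* By linear programming, find $x\ge0$ with $x(V)=k$ and $x(\Gamma^-(v))\ge1$ for every $v\in V$. Call $v\in A$ *heavy* if $x(\Gamma_2^-(v))\ge M/t$. Define
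$$\Phi(S)=\big|\{\text{heavy }v\notin\Gamma_2^+(S)\}\big|+\frac Mt\,x\big(V\setminus\Gamma^+(S)\big).$$
Both terms are nonnegative, and neither increases as $S$ grows.

Form $S$ by drawing $tk$ vertices independently from the distribution $x/k$. A heavy vertex lies outside $\Gamma_2^+(S)$ with probability at most $e^{-M}$. Any vertex lies outside $\Gamma^+(S)$ with probability at most $e^{-t}$. Hence
$$\mathbb E\,\Phi(S)\le k+\frac Mt\,e^{-t}k,$$
and the method of conditional expectations finds a set $S$ that meets this bound.

It remains to show that, while some $v\in A$ is not 2-covered, one more center can lower $\Phi$ by at least $1$. If $v$ is heavy, add $v$ itself. Otherwise, observe that
$$\sum_{z\in\Gamma_2^-(v)}x_z\cdot x\big(\Gamma^+(z)\cap\Gamma^-(v)\big)=\sum_{u\in\Gamma^-(v)}x_u\cdot x\big(\Gamma^-(u)\big)\ge1 .$$
Since $x(\Gamma_2^-(v))<M/t$, some $z$ has $x(\Gamma^+(z)\cap\Gamma^-(v))\ge t/M$. The set $\Gamma^-(v)$ is disjoint from $\Gamma^+(S)$, because $v$ is not 2-covered. Adding $z$ therefore lowers the second term of $\Phi$ by at least $1$. □

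**Theorem 1 (Upper Bound).** *For $r\ge2$ with $L=\ln^{(r)}n\ge1$, asymmetric $k$-center has a deterministic polynomial-time $(r,\,L-\ln L+6)$-approximation.*

*Proof.* Lemma 1 gives an $(r-2)$-cover $A$ of size at most $(e^{e^L}+2)k$. For $r=2$, take $A=V$ instead. Apply Lemma 3 with
$$M=\lceil e^L\rceil+1\le2e^L\qquad\text{and}\qquad t=\lceil L-\ln L\rceil\ge L/2 .$$
Then $(M/t)e^{-t}\le4$, so we obtain an $r$-cover of size at most $(L-\ln L+6)k$. □

## 5 Sparse Covering Instances

Our reduction uses the layered design of Chuzhoy et al. [3], in which the edges of one hypergraph become the vertices of the next. We need control over the ratio of edges to vertices, for two reasons. First, these ratios multiply, so for an unbounded number of layers we cannot afford a factor polynomial in $m$ at each one. Second, the leading constant of the threshold is decided by the first two hypergraphs, which must be nearly as sparse as possible.

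### The First Layer

The first hypergraph uses partition systems in the manner of [18, 11, 19]. Its sparsity corresponds to Trevisan's bound for Set Cover with sets of bounded size [22]. Here we need a deterministic construction in which the parameter may grow with $m$.

**Lemma 4 (First Layer).** *Let $t$ and $K$ be integers with $6\le t\le\ln\ln m$ and $K\ge1$. In time polynomial in $m$ and $K$, we can construct an integer $k_0$ with $K\le k_0\le K+m^{1+o(1)}$, and a hypergraph $H_0$ with at most $k_0m^{o(1)}$ vertices and at most $k_0e^tt^{O(1)}$ edges, such that:*

1. *if $\varphi$ is satisfiable, then $\tau(H_0)\le k_0$;*
2. *otherwise, every set of at most $tk_0$ vertices is disjoint from at least $2tk_0$ edges.*

*Proof.* Note that $\exp(t^{O(1)})=m^{o(1)}$.

*The game.* Apply Fact 1 with $\varepsilon=t^{-7}/5$. Split $X_1$ with the $(\varepsilon,\varepsilon/|\Sigma_1|)$ walk sampler, whose length is $D=t^{O(1)}$. Then split $X_2$ with the $(\varepsilon,\varepsilon/|\Sigma_2|)$ neighborhood sampler, whose length is $\Delta=t^{O(1)}$.

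The result is a projection game of size $m^{1+o(1)}$ with error $t^{-7}$. Every degree in $X_1$ equals $D\Delta$ and every degree in $X_2$ equals $\Delta$, so $|X_2|=D|X_1|$. Take just enough disjoint copies of the game to make $|X_1|\ge K$, and set $k_0=|X_1|$.

*The partition system.* For $P\subseteq\Sigma_2\times[\Delta]$ and $\beta\in\Sigma_2$, put $\theta_\beta(P)=|\{j:(\beta,j)\in P\}|/\Delta$. Call $P$ *thin* if
$$\sum_\beta\theta_\beta(P)\le t+1\qquad\text{and}\qquad\max_\beta\theta_\beta(P)\le1/t .$$
A function $f:\Sigma_2\to[\Delta]$ *avoids* $P$ if $(\beta,f(\beta))\notin P$ for all $\beta$. A uniformly random function avoids a given thin set with probability
$$\prod_\beta(1-\theta_\beta)\ge\exp\Big(-\sum_\beta(\theta_\beta+\theta_\beta^2)\Big)\ge e^{-t-3}.$$
There are at most $2^{\Delta|\Sigma_2|}$ thin sets. Greedy selection therefore gives a family $\mathcal F$ of at most $\lceil e^{t+3}\Delta|\Sigma_2|\rceil$ functions such that each thin set is avoided by some member. By exhaustive enumeration, this takes time $\exp(t^{O(1)})$.

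*The hypergraph.* The vertex set is $X_1\times\Sigma_1$. For $y\in X_2$, let $x_j$ and $\pi_j$ be the other variable and the map of the $j$th constraint involving $y$. For each $f\in\mathcal F$, include $4t^2$ copies of the edge
$$e(y,f)=\{(x_j,a): j\in[\Delta],\ \pi_j(a)\text{ is defined},\ f(\pi_j(a))=j\}.$$
The number of edges is $4t^2Dk_0|\mathcal F|\le k_0e^tt^{O(1)}$.

If the game has a satisfying labeling, choose the $k_0$ pairs $(x,a)$ in which $a$ is the label of $x$. When $y$ has label $\beta$, the edge $e(y,f)$ contains the pair chosen for $x_{f(\beta)}$. This proves the first claim.

Now suppose that $\varphi$ is unsatisfiable, and let $S$ be a set of at most $tk_0$ vertices. Define
$$S_x=\{a:(x,a)\in S\},\qquad P_y=\{(\beta,j):\beta\in\pi_j(S_{x_j})\}.$$
Then $S$ is disjoint from $e(y,f)$ exactly when $f$ avoids $P_y$. We show that many of the sets $P_y$ are thin.

By regularity, $\mathbb E_y\sum_\beta\theta_\beta(P_y)\le t$. So at least a $1/(t+1)$ fraction of the $y$ meet the first condition of thinness.

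For the second condition, label each $y$ with a $\beta$ that maximizes $\theta_\beta(P_y)$. Label each $x$ with a random member of $S_x$, or arbitrarily if $S_x$ is empty. At most a $t^{-3}$ fraction of the constraints involve an $x$ with $|S_x|>t^4$. The error bound of the game thus gives
$$t^{-7}\ge t^{-4}\Big(\mathbb E_y\max_\beta\theta_\beta(P_y)-t^{-3}\Big).$$
The expectation is therefore at most $2t^{-3}$, and at most a $2t^{-2}$ fraction of the $y$ fail the second condition.

Hence $P_y$ is thin for at least a $1/(t+1)-2t^{-2}\ge1/(2t)$ fraction of the $y$. Each such $y$ supplies $4t^2$ edges disjoint from $S$. Since $|X_2|\ge k_0$, the second claim follows. □

### The Later Layers

The remaining layers need hypergraphs in which either very few vertices meet all the edges, or nearly all vertices are needed. For edges of constant size, such instances were constructed by Dinur, Guruswami, Khot and Regev [7]; see Karthik and Minzer [17] for recent improvements. As in [7], we turn a large independent set into short lists of labels. We use a small pairwise independent family in place of the long code, and then amplify the gap with expander walks.

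**Lemma 5 (Later Layers).** *Let $q\ge2$ be a power of two. In time polynomial in $m$ and $B$, we can construct a hypergraph $J$ with vertex set $U$ and at most $B|U|$ edges, all nonempty, such that:*

1. *if $\varphi$ is satisfiable, then $\tau(J)\le|U|/q$;*
2. *otherwise, $\alpha(J)\le|U|/q$.*

*Either of the following choices of parameters is available:*

- *(a) $B=2^{q^{O(1)}}$ and $|U|\le m^{1+o(1)}B$;*
- *(b) $B=2^{O(q\log^3q)}$ and $|U|\le m^{O(1)}B$, provided that $q\le\log^2m$.*

*Proof.* For (a) we use Fact 1, with $Q=2$. For (b) we use Fact 2. Put $\ell=8Q\log q+1$, let $h$ be the least power of two with $h\ge\ell q$, and put
$$\varepsilon=\tfrac14(16h)^{-Q},\qquad\varepsilon'=\varepsilon/(2Q+1).$$
Start from a $Q$-system with error $\varepsilon'$. Its alphabets have size at most some $\sigma\ge2$, where $\sigma=2^{q^{O(1)}}$ in (a) and $\sigma=q^{O(1)}$ in (b). Split each part in turn with the $(\varepsilon',\varepsilon'/\sigma)$ neighborhood sampler. The new system has error $\varepsilon$. For some $\Delta=(\sigma q)^{O(1)}$, its degrees are at most $\Delta$ and its number of constraints has grown by a factor of at most $\Delta$.

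*A family that covers almost all labels.* Identify each alphabet with a subset of $\mathbb F_h^g$, where $g=\lceil\log_h\sigma\rceil$. Let $\Omega=\mathbb F_h^g\times\mathbb F_h$, so that $|\Omega|\le\sigma h^2$. Say that $\omega=(u,u_0)\in\Omega$ *contains* the label $a$ if $\langle u,a\rangle=u_0$. A random $\omega$ contains each label of an alphabet with probability $1/h$, and these events are pairwise independent. With $s=2h\lceil\log\sigma\rceil$, we claim:

> (∗) Every $\Omega'\subseteq\Omega$ of density at least $1/2$ has $s$ members, possibly repeated, that together contain all but fewer than $16h$ labels of a given alphabet.

Choose the members one at a time. Suppose that $N\ge16h$ labels remain. The number of them contained in a random $\omega$ has mean $N/h$ and variance at most $N/h$. By Chebyshev's inequality, it is below $N/(2h)$ with probability at most $1/4$. So some member of $\Omega'$ contains at least a $1/(2h)$ fraction of the remaining labels. Since $\sigma(1-1/(2h))^s\le1$, the claim follows.

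*An intermediate hypergraph.* A *slot* is an occurrence of a variable in a constraint. The vertices of $J'$ are the pairs $(z,\omega)$, where $z$ is a slot and $\omega\in\Omega$.

Consider a constraint on $x_1,\dots,x_Q$. For each $i$, choose a slot $z_i$ of $x_i$, in any constraint, and choose $\omega_{i1},\dots,\omega_{is}\in\Omega$. Call the choice *valid* if, for every accepted tuple $(a_1,\dots,a_Q)$, there are $i$ and $j$ such that $\omega_{ij}$ contains $a_i$. Each valid choice gives an edge $\{(z_i,\omega_{ij}):i\in[Q],\,j\in[s]\}$. Thus edges have between $1$ and $Qs$ vertices, and each constraint gives at most $\Delta^Q|\Omega|^{Qs}$ edges.

Given a satisfying labeling, take the pairs $(z,\omega)$ such that $\omega$ contains the label of the variable in slot $z$. They form a $1/h$ fraction of the vertices and meet every edge.

Suppose instead that $\varphi$ is unsatisfiable, and that $J'$ has an independent set $I$ of density at least $1-1/(4Q)$. Call a slot *good* if at least half of its vertices lie in $I$. At most a $1/(2Q)$ fraction of the slots are not good, so at least half of the constraints have only good slots.

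For each variable $x$ that has a good slot, fix one such slot $z$ and apply (∗) to $\{\omega:(z,\omega)\in I\}$. This selects $s$ vertices of $I$ and leaves a list $\Lambda_x$ of fewer than $16h$ labels. Consider a constraint with only good slots. The selections for its variables cannot form a valid choice, because $I$ is independent. So the constraint accepts some tuple in $\Lambda_{x_1}\times\dots\times\Lambda_{x_Q}$. Independent random labels from the nonempty lists then satisfy an expected fraction of at least $\frac12(16h)^{-Q}>\varepsilon$ of the constraints, a contradiction. Hence every independent set of $J'$ has density below $1-1/(4Q)$.

*Amplification.* Place the expander on the vertices of $J'$, and let $U$ be its set of $\ell$-vertex walks. For each edge $e$ of $J'$, and each way of choosing a walk $w_v$ through $v$ for every $v\in e$, make $\{w_v:v\in e\}$ an edge of $J$.

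If a set of density $1/h$ meets all edges of $J'$, then the walks that visit it meet all edges of $J$. These walks have density at most $\ell/h\le1/q$, which proves the first claim.

If a set of walks is independent in $J$, then the vertices that they visit are independent in $J'$. When $\varphi$ is unsatisfiable, (1) therefore bounds the density of the set of walks by $(1-1/(8Q))^{\ell-1}\le1/q$. This proves the second claim.

Finally, at most $\ell D_0^{\ell}$ walks pass through any vertex. So the ratio of edges to vertices in $J$ is at most
$$\Delta^Q\big(|\Omega|\,\ell D_0^\ell\big)^{Qs}=(\sigma q)^{O(s)},\qquad\text{where } s=O(q\log q\log\sigma).$$
Also, $|U|$ is at most $(\sigma q)^{O(1)}$ times the original number of constraints. Substituting the two values of $\sigma$ gives (a) and (b). Every step can be carried out by enumeration within the stated time. □

## 6 Inapproximability Results

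### Stacking the Layers

**Lemma 6 (Layered Instance).** *There is a constant $c_1\ge1$ with the following property. Given $\varphi$ and integers $r\ge2$ and $6\le t\le\ln\ln m$, we can construct a digraph $G$ and an integer $k$ such that:*

1. *if $\varphi$ is satisfiable, then $G$ has a 1-cover of size at most $k$;*
2. *otherwise, $G$ has no $r$-cover of size at most $(t-1)k$.*

*There are two versions of the construction. The number of vertices may be prescribed to be any $n$ that is at least*

- *$m^{O(1)}\big(\exp^{(r)}(t+c_1\ln t)\big)^2$ in the* sharp *version, or*
- *$m^{1+o(1)}\big(\exp^{(r)}(c_1t)\big)^2$ in the* short *version.*

*The time is polynomial in $n$.*

*Proof.* Fix an integer $c$ large enough that Lemma 4 gives at most $k_0e^tt^c$ edges, and that in Lemma 5 the quantity $2qB$ is at most $2^{q^c}$ for (a) and at most $2^{cq\log^3q}$ for (b).

*Parameters.* Let $q_1$ be a power of two between $4e^tt^{c+1}$ and $16e^tt^{c+1}$. For $1\le i<r$, let $J_i$ be the hypergraph of Lemma 5(a) with parameter $q_i$, and set $q_{i+1}=2^{q_i^c}$. The sharp version makes one exception: $J_1$ comes from Lemma 5(b), and $q_2=2^{cq_1\log^3q_1}$. This is allowed because $t\le\ln\ln m$ implies $q_1\le\log^2m$.

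Write $U_i$ and $B_i$ for the vertex set and the parameter $B$ of $J_i$. In both versions, $q_{i+1}\ge2q_iB_i$. Obtain $H_0$ and $k_0$ from Lemma 4 with
$$K=2t+2\sum_{i=1}^{r-1}|U_i|,$$
and set $k=\lfloor(1+1/t)k_0\rfloor$.

*The digraph.* Let $V_0$ be the vertex set of $H_0$. For $0\le i<r$, the layer $V_{i+1}$ has one vertex for each edge of $H_i$. There is an arc from $v\in V_i$ to $e\in V_{i+1}$ whenever $v\in e$. For $1\le i<r$, the hypergraph $H_i$ on $V_i$ consists of $\lfloor|V_i|/|U_i|\rfloor$ disjoint copies of $J_i$, with the leftover vertices isolated. Finally, add a *root* with an arc to every vertex of $V_0$. To reach exactly $n$ vertices, add *padding* vertices, each incident only to an arc from the root.

We have $|V_1|/q_1\le k_0/(4t)$. Since $|V_{i+1}|\le B_i|V_i|$, the ratio $|V_i|/q_i$ at least halves from each layer to the next. Therefore
$$\sum_{i=1}^r\frac{|V_i|}{q_i}\le\frac{k_0}{2t}. \tag{2}$$

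*The satisfiable case.* Take the root and, for each $i<r$, a smallest set that meets all edges of $H_i$. This is a 1-cover. By (2) and $k_0\ge2t$, its size is at most $1+k_0+k_0/(2t)\le(1+1/t)k_0$, and so at most $k$.

*The unsatisfiable case.* Now $\alpha(H_i)\le|V_i|/q_i+|U_i|$ for $1\le i<r$. By (2) and the choice of $K$,
$$\sum_{i=1}^{r-1}\alpha(H_i)\le k_0 .$$
Let $S$ be a set of at most $(t-1)k\le tk_0$ vertices. Define
$$A_0=V_0\setminus S,\qquad A_{i+1}=\{e\in V_{i+1}\setminus S: e\subseteq A_i\}.$$
By induction, no member of $S$ other than the root can reach a vertex of $A_i$.

Lemma 4 gives $|A_1|\ge2tk_0-|S\cap V_1|$. For $1\le i<r$, deleting one vertex from each edge of $H_i$ inside $A_i$ leaves an independent set. So $A_i$ contains at least $|A_i|-\alpha(H_i)$ edges, and
$$|A_{i+1}|\ge|A_i|-\alpha(H_i)-|S\cap V_{i+1}| .$$
Summing gives $|A_r|\ge2tk_0-k_0-|S|>0$. The root is at distance at least $r+1$ from every vertex of $V_r$, so $S$ is not an $r$-cover.

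*The size.* By (2), the digraph has at most $1+k_0m^{o(1)}+k_0q_r$ vertices before padding. Since $\sum_iB_i\le q_r$, we have $k_0\le m^{O(1)}q_r$ in the sharp version and $k_0\le m^{1+o(1)}q_r$ in the short version. It remains to bound $q_r$.

Put $\xi_i=2c\ln q_i$. For $2\le i<r$,
$$\xi_{i+1}\le2c\,q_i^c\le q_i^{2c}=e^{\xi_i}.$$
Hence $q_r\le e^{\xi_r}\le\exp^{(r)}(\ln\xi_2)$. By the choice of $q_1$ and $q_2$, we have $\ln\xi_2\le t+O(\ln t)$ in the sharp version and $\ln\xi_2=O(t)$ in the short version. □

### Asymmetric k-Center

Given a constant $C$, call an integer function $r=r(n)\ge2$ *admissible* if it is computable in time polynomial in $n$ and satisfies $\ln^{(r(n))}n\ge C$ for all large $n$. Every constant $r\ge2$ is admissible.

**Theorem 2 (Lower Bound).** *There is an absolute constant $C$ such that, for every admissible $r$ and with $L=\ln^{(r)}n$, asymmetric $k$-center has no polynomial-time $(r,\,L-C\ln L)$-approximation unless $P=NP$.*

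*Proof.* Let $c_2$ be an integer such that $m^{c_2}$ bounds the factor $m^{O(1)}$ in the sharp version of Lemma 6. Given $\varphi$, put $n=m^{c_2+2}$, $r=r(n)$ and $c_3=\ln(c_2+2)$. Then $\ln\ln m=\ln\ln n-c_3$. Take $C\ge c_3+1$. Since $\ln$ is 1-Lipschitz on $[1,\infty)$, induction gives $\ln^{(j)}m\ge\ln^{(j)}n-c_3$ for $2\le j\le r$.

Choose an integer $t$ with
$$L-c_1\ln L-c_3-2\ \le\ t\ \le\ L-c_1\ln L-c_3 .$$
If $C$ is large enough, then $t\ge6$ and $t-1\ge L-C\ln L$. Moreover, $t+c_1\ln t\le\ln^{(r)}m$. It follows that $t\le\ln\ln m$ and $\exp^{(r)}(t+c_1\ln t)\le m$. Lemma 6 therefore produces an $n$-vertex instance in time polynomial in $m$.

If $\varphi$ is satisfiable, then $R_{\mathsf{OPT}}\le1$, and the approximation algorithm returns an $r$-cover of size at most $(t-1)k$. If $\varphi$ is unsatisfiable, no such cover exists. So the algorithm decides 3SAT. □

For $r=1$, more time helps considerably: roughly $2^{n^{1-\gamma}}$ steps suffice for a factor $b$ of about $\gamma\ln n$ [5]. Under ETH, there is no comparable gain for $r\ge2$, since the constant below does not depend on $\gamma$.

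**Theorem 3 (Subexponential Time).** *There is an absolute constant $C$ such that, assuming ETH, for every admissible $r$ and every fixed $\gamma>0$, asymmetric $k$-center has no $(r,\,L/C)$-approximation running in time $2^{n^{1-\gamma}}$, where $L=\ln^{(r)}n$.*

*Proof.* We may assume that $\gamma<1$ and that $\gamma$ is rational. Put $n=\lceil m^{1+\gamma}\rceil$, $r=r(n)$ and $m'=e^{\sqrt{\ln m}}$. For large $m$ we have $\ln\ln m'\ge\frac14\ln\ln n$. Since $\ln(y/4)\ge\frac14\ln y$ whenever $\ln y\ge2$, induction gives $\ln^{(r)}m'\ge L/4$.

Choose an integer $t$ between $L/(4c_1)-2$ and $L/(4c_1)$. If $C$ is large enough, then $t\ge6$ and $t-1\ge L/C$. Also $t\le\ln\ln m$ and $\exp^{(r)}(c_1t)\le m'=m^{o(1)}$. The short version of Lemma 6 therefore produces an $n$-vertex instance.

As in Theorem 2, the approximation algorithm decides $\varphi$, now in time $2^{O(m^{1-\gamma^2})}$. By the Sparsification Lemma [16], this contradicts ETH. □

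**Corollary 1 (The $\log^*$ Threshold).** *For every constant $b\ge1$ there is a constant $j$ such that asymmetric $k$-center has no polynomial-time $(\log^*n-j,\,b)$-approximation unless $P=NP$. Under ETH, it has none running in time $2^{n^{1-\gamma}}$, for any fixed $\gamma>0$.*

*Proof.* Induction shows that $\ln^{(i)}n\ge\frac12\log^{(i)}n$ as long as $\log^{(i)}n\ge4$. So for $r=\log^*n-j$, a large enough $j$ makes $L$ exceed any given constant. Choose $j$ so that $r$ is admissible and both $L-C\ln L$ and $L/C$ are at least $b$. Then apply Theorems 2 and 3. □

### The Weighted and p-Neighbor Variants

For the weighted problem, an $(r,b)$-approximation may use centers whose total weight is $b$ times the budget.

**Corollary 2 (Weighted $k$-Center).** *Let $C$, $r$ and $L$ be as in Theorem 2. Asymmetric weighted $k$-center has a polynomial-time $(r,\,L+2)$-approximation. It has no polynomial-time $(r,\,L-C\ln L)$-approximation unless $P=NP$.*

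*Proof.* Use Lemma 1 for the upper bound, and Theorem 2 with unit weights for the lower bound. □

Thus, unless $P=NP$, the recursion of Gørtz and Wirth is optimal to first order at every admissible depth for which $L\to\infty$.

**Corollary 3 ($p$-Neighbor $k$-Center).** *For every fixed $p$, Corollary 1 holds for the asymmetric $p$-neighbor $k$-center problem, with $j$ depending on $b$ and $p$. This remains true for instances with $p\le n/k$, the range treated in [13].*

*Proof.* Take the instances that prove Corollary 1 for the constant $bp$. Pad them to at least $p^2k$ vertices. Then add $p-1$ new vertices, each with an arc to every old vertex and with no incoming arcs, and allow $k'=k+p-1\le pk$ centers. These changes increase $\log^*n$ by at most a constant, and they ensure that $p\le n/k'$.

In the satisfiable case, the old 1-cover together with the new vertices is a $p$-neighbor solution of radius at most $1$. Conversely, take a $p$-neighbor solution of radius at most $r$ with at most $bk'\le bpk$ centers. Every old non-center has $p$ centers within distance $r$, and at least one of them is old. So the old centers $r$-cover the old digraph, which is impossible in the unsatisfiable case. □

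Two finer questions remain open. We have not determined the coefficient of $\ln L$ in the threshold, and we do not know whether the saving in Theorem 1 is available when the centers have weights.
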